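# The optimal convergence rate of the # Rényi hierarchy for quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha\in(1,\infty)$, the regularized sandwiched Rényi divergence of two finite-dimensional channels is approximated from above by the $\#$ divergence of $m$ copies and from below by the sandwiched divergence of $m$ copies. Fawzi and Fawzi bounded both errors by $O_\alpha(d^2\log(m+d)/m)$, where $d$ is the dimension of the Choi matrices. We determine the optimal rate. When the max-relative entropy $D_{\max}$ of the channels is finite, both errors are at most $\frac{1}{(\alpha-1)m}\log\big(C_\alpha(1+D_{\max})\sqrt m\big)$, where $C_\alpha$ depends only on $\alpha$. The leading term $\frac{\log m}{2(\alpha-1)m}$ is optimal for both hierarchies. The upper one attains it on every noncommuting pair of states with finite divergence, and the lower one on an explicit pair of channels with qubit input. For bounds that depend only on $\alpha$, $d$ and $m$, we reduce the coefficient of $\log m$ from quadratic to linear in $d$ and show that linear growth is necessary.

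## 1 Introduction

Fix $\alpha\in(1,\infty)$ and put $\theta=1/\alpha$. For positive semidefinite operators with $\rho\ll\sigma$, the sandwiched Rényi divergence [2, 3] and the $\#$ Rényi divergence [1] are $\widetilde D_\alpha=\frac1{\alpha-1}\log\widetilde Q_\alpha$ and $D^\#_\alpha=\frac1{\alpha-1}\log Q^\#_\alpha$, where
$$
\widetilde Q_\alpha(\rho\|\sigma)=\operatorname{tr}\big(\sigma^{\frac{\theta-1}2}\rho\,\sigma^{\frac{\theta-1}2}\big)^\alpha,\qquad
Q^\#_\alpha(\rho\|\sigma)=\inf_{A\ge0}\{\operatorname{tr}A:\ \rho\le\sigma\#_\theta A\}.
$$
Here $\sigma\#_\theta A=\sigma^{1/2}(\sigma^{-1/2}A\sigma^{-1/2})^\theta\sigma^{1/2}$ is the weighted geometric mean, extended to singular $\sigma$ as in [18]. Each divergence $\mathbf D$ extends to completely positive maps $\mathcal N,\mathcal M$ from $X$ to $Y$, with Choi matrices $J^{\mathcal N},J^{\mathcal M}$, by a supremum over states $\omega$ on $X$:
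$$
\mathbf D(\mathcal N\|\mathcal M)=\sup_\omega\mathbf D\big(\omega^{1/2}J^{\mathcal N}\omega^{1/2}\,\big\|\,\omega^{1/2}J^{\mathcal M}\omega^{1/2}\big).
$$

The regularization $\widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)=\lim_m\frac1m\widetilde D_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})$ determines the strong converse exponent of channel discrimination [1]. We study the two gaps
$$
\begin{aligned}
\Delta_m^+&=D_\alpha^\#(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})-m\widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M),\\
\Delta_m^-&=m\widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)-\widetilde D_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m}).
\end{aligned}
$$
The errors of the upper and lower hierarchies at level $m$ are $\Delta^+_m/m$ and $\Delta_m^-/m$. For $J^{\mathcal N}\ll J^{\mathcal M}$ and $d=\dim X\dim Y$, Fawzi and Fawzi [1, Lemma 4.4 and Theorem 5.1] proved that $\Delta_m^\pm\ge0$ and
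$$
\Delta_m^++\Delta_m^-\le\frac{\alpha}{\alpha-1}(d^2+d)\log(m+d).\tag{1}
$$

As far as we know, (1) is still the best bound for $\alpha>1$. Symmetry was used in [4] to evaluate the upper hierarchy efficiently in fixed dimension. Continuity of $\widetilde D_\alpha^{\rm reg}$ at $\alpha=1$ was proved in [5, 6, 7]. Xu and Fang [8] obtained convergence rates at $\alpha=1$ when $J^{\mathcal M}>0$. Their argument also gives $\Delta_m^-\ge\Delta_1^-$ for $\alpha>1$, which leaves open whether this gap can grow with $m$.

**Contributions.** For $\mathcal N\ne0$ with $J^{\mathcal N}\ll J^{\mathcal M}$, define
$$
\Lambda=D_{\max}(J^{\mathcal N}\|J^{\mathcal M})+\tfrac1{\alpha-1}\log\|\operatorname{tr}_YJ^{\mathcal N}\|-\widetilde D_\alpha(\mathcal N\|\mathcal M)\ \ge0 .
$$
For trace-preserving maps, $\Lambda\le D_{\max}(J^{\mathcal N}\|J^{\mathcal M})$. We prove the following for such pairs and every $\alpha\in(1,\infty)$.

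- Both gaps obey a bound that does not involve the dimension (Theorem 5.1): for every $m\ge1$,
$$
\Delta_m^\pm\le\frac1{\alpha-1}\log\big(C_\alpha(1+\Lambda)\sqrt m\big).
$$
- The bound is attained (Theorem 5.2). We have $\Delta_m^+=\frac{\log m}{2(\alpha-1)}+O(1)$ for every noncommuting pair of states with $\rho\ll\sigma$, and $\Delta_m^-=\frac{\log m}{2(\alpha-1)}+O(1)$ for an explicit pair of channels. For $\Delta_m^+$, the joint dependence on $\Lambda$ and $m$ is optimal up to the value of $C_\alpha$.
- The factor $d^2+d$ in (1) can be replaced by $d+1$. No bound depending only on $\alpha,d,m$ can have a coefficient of $\log m$ below $\frac{d-1}{2(\alpha-1)}$ (Theorem 5.3).

The proof of (1) counts the eigenvalues of permutation-invariant operators. We instead build inputs and feasible points as mixtures of tensor powers along a path. Shifting the path by $\pm s$ costs $O((1+\Lambda)^2s^2)$ per copy, so we can average over shifts in a window of width $1/((1+\Lambda)\sqrt m)$. The loss is the inverse of this width.

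Several ingredients come from earlier work. The use of matrix spectral factorization in complex interpolation goes back to [11, 12], and Lemma 4.2 is a duality argument of that kind. We use it, and the expression for $\widetilde D_\alpha^{\rm reg}$ that results, only as tools. The two norms of Section 4 are those used to decompose Stinespring operators in [6], following [9]. Section 3 applies the Stein–Hirschman inequality in the manner of [13].

**Remark 1.1 (Normalization).** As in [1], the formulas above are also used for unnormalized operators. Multiplying $\mathcal N$ or $\mathcal M$ by a positive scalar then leaves $\Delta_m^\pm$ and $\Lambda$ unchanged. Pairs of positive semidefinite operators are the case $\dim X=1$, where $\widetilde D_\alpha^{\rm reg}=\widetilde D_\alpha$.

### 1.1 Notation

All Hilbert spaces are finite dimensional and $\log$ has base 2. We write $\rho\ll\sigma$ for inclusion of supports, and $D_{\max}(\rho\|\sigma)=\log\min\{\lambda:\rho\le\lambda\sigma\}$. The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_p$, and $|A|^2=A^*A$. Powers are taken on the support. The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change from line to line. We put $\theta_*=\min\{\theta,1-\theta\}$.

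## 2 Geometric means of paths and the Wiener–Masani theory

This section extends the mean $I\#_\theta B=B^\theta$ to operators $B$ that depend on a real parameter.

The function
$$
b(z)=\frac{\sin(\pi(z-\theta)/2)}{\sin(\pi(z+\theta)/2)}
$$
maps the strip $\mathbb S=\{0<\operatorname{Re}z<1\}$ conformally onto the unit disk. It vanishes at $\theta$ and has modulus one on the boundary. We use it to transport the Hardy space $H^2$ to $\mathbb S$. The harmonic measure $\mu$ at $\theta$ has densities
$$
P_0(t)=\frac{\sin\pi\theta}{2(\cosh\pi t-\cos\pi\theta)},\qquad P_1(t)=\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}
$$
at the points $it$ and $1+it$, with total masses $1-\theta$ and $\theta$. Every vector-valued $f\in H^2$ satisfies $\|f(\theta)\|^2\le\int\|f\|^2d\mu$.

A *path* is a Borel function $B$ on $\mathbb R$ with $\varepsilon I\le B(t)\le\varepsilon^{-1}I$ for some $\varepsilon>0$. By the Wiener–Masani factorization theorem [10], there is an operator-valued function $G$, with $G$ and $G^{-1}$ bounded and analytic on $\mathbb S$, such that almost everywhere
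$$
|G(it)|^2=I,\qquad|G(1+it)|^2=B(t).
$$
We call $G$ a *factor* of $B$ and set $\mathbb G(B)=|G(\theta)|^2$. A constant path has the factor $B^{z/2}$, so its mean is $B^\theta$.

**Proposition 2.1.** *Let $B$ be a path with factor $G$.*

*(i) The mean does not depend on the factor, and*
$$
\langle v,\mathbb G(B)v\rangle=\min_{f\in H^2,\ f(\theta)=v}\int\|f(it)\|^2P_0(t)\,dt+\int\langle f(1+it),B(t)f(1+it)\rangle P_1(t)\,dt .
$$

*(ii) We have $\mathbb G(B^{\otimes m})=\mathbb G(B)^{\otimes m}$ and $\mathbb G(B(\cdot+s))=|G(\theta+is)|^2$.*

*(iii) For every bounded analytic operator-valued $F$,*
$$
F(\theta)\mathbb G(B)^{-1}F(\theta)^*\le\int F(it)F(it)^*P_0(t)\,dt+\int F(1+it)B(t)^{-1}F(1+it)^*P_1(t)\,dt .
$$

*Proof.* (i) The expression being minimized equals $\int\|Gf\|^2d\mu$. This is at least $\|G(\theta)v\|^2$, with equality when $Gf$ is constant.

(ii) The functions $G^{\otimes m}$ and $G(\cdot+is)$ are factors of the two paths.

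(iii) Apply $\|f(\theta)\|^2\le\int\|f\|^2d\mu$ to the row vectors $f=v^*FG^{-1}$. ∎

The next lemma compares an average of means with the mean of a single operator.

**Lemma 2.2 (Averaging).** *Let $B$ be a path, $0<\delta\le1$, and let $\eta:\mathbb R\to[\eta_0,1]$ be continuous with $\eta_0>0$. Put $B_s(t)=B(t+s\eta(t))$ and $\bar B=\frac12\int e^{-|t|}B(t)\,dt$. Then*
$$
\frac1{2\delta}\int_{-\delta}^{\delta}\mathbb G(B_s)\,ds\le\frac{e^4}{\eta_0}\,\delta^{-\theta}\,\bar B^{\theta}.
$$

*Proof.* Put $K=\bar B/\delta$. For every $t$,
$$
\frac1{2\delta}\int_{-\delta}^\delta B_s(t)\,ds\le\frac1{2\delta\eta_0}\int_{t-1}^{t+1}B(u)\,du\le\frac{e^{|t|+1}}{\eta_0}K .
$$
In Proposition 2.1(i), use the same function $f(z)=e^{(z-\theta)^2}K^{(\theta-z)/2}v$ for every $s$. Both $\|f(it)\|^2$ and $\langle f(1+it),Kf(1+it)\rangle$ are at most $e^{2-2t^2}\langle v,K^\theta v\rangle$. Averaging over $s$ and using $3+|t|-2t^2\le4$ proves the claim. ∎

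## 3 Bounds for positive semidefinite operators

Here we bound $Q^\#_\alpha$ from below on tensor powers. Let $\sigma>0$, let $\gamma$ be a state, and put
$$
\rho=\sigma^{\frac{1-\theta}2}\gamma^{\theta}\sigma^{\frac{1-\theta}2},\qquad Z=\sigma^{\frac{\theta-1}2}\gamma^{1-\theta}\sigma^{\frac{\theta-1}2}.\tag{2}
$$
Then $\widetilde Q_\alpha(\rho\|\sigma)=\operatorname{tr}Z\rho=1$. Every pair $0\ne\rho\ll\sigma$ takes this form after rescaling $\rho$ and restricting to the support of $\sigma$. The restriction does not change $Q_\alpha^\#$ [1, Proposition 3.1]. Moreover, $\rho$ commutes with $\sigma$ if and only if $\gamma$ does.

Write $\gamma_m=\gamma^{\otimes m}$ and $\sigma_m=\sigma^{\otimes m}$, and define
$$
\ell_m=\sup\big\{\operatorname{tr}[Z^{\otimes m}(\sigma_m\#_\theta A)]:\ A\ge0,\ \operatorname{tr}A=1\big\}.
$$
If $\rho^{\otimes m}\le\sigma_m\#_\theta A$, then taking the trace against $Z^{\otimes m}$ gives $1\le\ell_m(\operatorname{tr}A)^\theta$. Therefore
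$$
Q_\alpha^\#(\rho^{\otimes m}\|\sigma^{\otimes m})\ge\ell_m^{-\alpha}.\tag{3}
$$
In this section $p=2/(1-\theta)$, and $\beta=P_1/\theta$ is a probability density.

**Lemma 3.1.** *If $\|K\|\le1$ and $\gamma_m^{1/p}WK=\gamma_m^{1/p}$, then*
$$
\ell_m\le\|\gamma_m^{1/p}W\|_p^2\ \Big\|\int\sigma_m^{-it/2}|K|^2\sigma_m^{it/2}\beta(t)\,dt\Big\|^\theta .
$$

*Proof.* By continuity it suffices to consider states $A>0$. Let $H(z)=\sigma_m^{z/2}(\sigma_m^{-1/2}A\sigma_m^{-1/2})^{z/2}$. Then $H(it)$ is unitary and $H(1+it)H(1+it)^*=\sigma_m^{it/2}A\sigma_m^{-it/2}$. By Hölder's inequality,
$$
\operatorname{tr}[Z^{\otimes m}(\sigma_m\#_\theta A)]=\|\gamma_m^{1/p}H(\theta)\|_2^2\le\|\gamma_m^{1/p}W\|_p^2\,\|KH(\theta)\|_{2\alpha}^2 .
$$
The Stein–Hirschman inequality [13, Theorem 3.1] with exponents $\infty$ and $2$ states that
$$
\log\|KH(\theta)\|_{2\alpha}\le\int\log\|KH(it)\|\,P_0(t)\,dt+\int\log\|KH(1+it)\|_2\,P_1(t)\,dt .
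$$
The first integral is nonpositive. Concavity of the logarithm then gives
$$
\|KH(\theta)\|_{2\alpha}^2\le\Big(\int\operatorname{tr}\big[A\,\sigma_m^{-it/2}|K|^2\sigma_m^{it/2}\big]\beta(t)\,dt\Big)^\theta,
$$
and the claim follows from $\operatorname{tr}A=1$. ∎

**Proposition 3.2.** *If $\gamma$ and $\sigma$ do not commute, then $\ell_m=O(m^{-\theta/2})$, with a constant depending on $\alpha,\gamma,\sigma$.*

*Proof.* There are unit eigenvectors $e_1,e_2$ of $\sigma$ with different eigenvalues such that $a=|e_1\rangle\langle e_2|$ satisfies $u:=\operatorname{tr}\gamma a\ne0$. For some real $\nu\ne0$ we have $\sigma^{-it/2}a\sigma^{it/2}=e^{i\nu t}a$. Let $\hat a=\frac1m\sum_ka^{(k)}$, where $a^{(k)}$ acts on the $k$-th factor. We apply Lemma 3.1 with
$$
W=(2+m|\hat a-u|^2)^{1/2},\qquad K=W^{-1}.
$$

We start with the first factor of the lemma. For $w\in\mathbb C$, let $E(w)=(I+w(a-u))\gamma^{1/p}$. Hölder's inequality gives $\|E(w)\|_p\ge|\operatorname{tr}E(w)\gamma^{1-1/p}|=1$. For $p\ge2$, the inequality of Ball, Carlen and Lieb [14] reads
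$$
\|A+B\|_p^2+\|A-B\|_p^2\le2\|A\|_p^2+2(p-1)\|B\|_p^2 .
$$
Together these give $\|E(w)\|_p^2\le1+8(p-1)|w|^2$, so $\|E(w)^{\otimes m}\|_p\le C$ on the circle $|w|=m^{-1/2}$. The coefficient of $w$ in $E(w)^{\otimes m}$ is $m(\hat a-u)\gamma_m^{1/p}$, and by Cauchy's estimate its norm is at most $C\sqrt m$. Hence
$$
\|\gamma_m^{1/p}W\|_p^2\le2+m\|(\hat a-u)\gamma_m^{1/p}\|_p^2\le C .
$$

For the second factor, dilate the contraction $a$ as $a=V^*UV$, with $U$ unitary and $V$ an isometry. Put $V_m=V^{\otimes m}$. The operator $\hat U=\frac1m\sum_kU^{(k)}$ is normal, and for $\zeta\in\mathbb C$,
$$
V_m^*|\hat U-\zeta|^2V_m=|\hat a-\zeta|^2+\frac1{m^2}\sum_k(I-a^*a)^{(k)}\le|\hat a-\zeta|^2+\frac1m .
$$
Since $(V_m^*AV_m)^{-1}\le V_m^*A^{-1}V_m$ for $A>0$, we obtain
$$
\sigma_m^{-it/2}W^{-2}\sigma_m^{it/2}=\big(2+m|\hat a-ue^{-i\nu t}|^2\big)^{-1}\le V_m^*\big(1+m|\hat U-ue^{-i\nu t}|^2\big)^{-1}V_m .
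$$
For each eigenvalue $\lambda$ of $\hat U$ there is a phase $\phi$ with $|\lambda-ue^{-i\nu t}|\ge|u||\sin(\nu t-\phi)|$ for all $t$. The integral of $(1+m|u|^2\sin^2(\nu t-\phi))^{-1}$ over one period is $\pi|\nu|^{-1}(1+m|u|^2)^{-1/2}$. As $\beta$ decays exponentially, summing over periods shows that the integral in Lemma 3.1 has norm $O(m^{-1/2})$. ∎

For pure states we can also follow the dependence on $\sigma$.

**Proposition 3.3.** *Let $x_1,\dots,x_d$ be integers and $\sigma\propto\operatorname{diag}(e^{-2x_k})$. Let $\gamma$ be the projector onto $\psi=d^{-1/2}\sum_k|k\rangle$. Let $\mathsf p$ be the law of $x_{k_1}+\dots+x_{k_m}$ for independent uniform indices $k_i$. Then $\ell_m^\alpha\le C\max_x\mathsf p(x)$.*

*Proof.* Take $W=K=\gamma_m$ in Lemma 3.1, so that the first factor equals one. Up to a phase, $\sigma_m^{-it/2}\psi^{\otimes m}=\sum_x\sqrt{\mathsf p(x)}e^{ixt}e_x$ with orthonormal vectors $e_x$. For a unit vector $v$, Parseval's identity on each interval of length $2\pi$ gives
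$$
\int\Big|\sum_x\sqrt{\mathsf p(x)}e^{ixt}\langle v,e_x\rangle\Big|^2\beta(t)\,dt\le C\sum_x\mathsf p(x)|\langle v,e_x\rangle|^2\le C\max_x\mathsf p(x).\qquad∎
$$

## 4 Bounds for positive maps

Let $\mathcal N\ne0$ and $\mathcal M$ be completely positive with $J^{\mathcal N}\ll J^{\mathcal M}$, and put $L=1+\Lambda$. We write $J=J^{\mathcal M}$ and work with operators on the support of $J$. Define
$$
T=(J^{-1/2}J^{\mathcal N}J^{-1/2})^{1/2},\qquad\mathcal S=\{J^{1/2}(\omega\otimes I_Y)J^{1/2}:\ \omega\text{ a state on }X\},
$$
and for $B\ge0$,
$$
h(B)=\max_{S\in\mathcal S}\operatorname{tr}SB=\|\operatorname{tr}_YJ^{1/2}BJ^{1/2}\| .
$$
The set $\mathcal S$ is compact and convex, and it contains $S_0=J/\dim X>0$. We use the two norms
$$
\|F\|_{(0)}=\|F\|,\qquad\|F\|_{(1)}=h(F^*F)^{1/2}.
$$
By Remark 1.1 we may rescale the maps so that $\|T\|_{(0)}=\|T\|_{(1)}=1$. Then $\widetilde D_\alpha(\mathcal N\|\mathcal M)=-\Lambda$.

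Let $T_m=T^{\otimes m}$, $\mathcal S_m$, $h_m$, $\widetilde Q_m$ and $Q^\#_m$ denote the corresponding objects for $(\mathcal N^{\otimes m},\mathcal M^{\otimes m})$. Note that $S^{\otimes m}\in\mathcal S_m$ for $S\in\mathcal S$, and that $h_m(B^{\otimes m})=h(B)^m$. We have
$$
\widetilde Q_m^{\,\theta}=\max_{S\in\mathcal S_m}\|T_mS^\theta T_m\|_\alpha,\qquad\qquad Q_m^\#\le h_m(B)\ \text{ whenever }T_m^2\le B^\theta.\tag{4}
$$
It suffices to check this for $m=1$. With $K=\omega^{1/2}J^{1/2}$, the two output operators are $KT^2K^*$ and $KK^*$. The first formula then follows from $K^*(KK^*)^{\theta-1}K=(K^*K)^\theta$. For the second, take $A=J^{1/2}BJ^{1/2}$ in the formula
$$
Q^\#_\alpha(\mathcal N\|\mathcal M)=\inf_{A\ge0}\{\|\operatorname{tr}_YA\|:J^{\mathcal N}\le J\#_\theta A\}
$$
of [1, Theorem 4.1].

We compare both hierarchies with the number $\kappa>0$ given by
$$
\kappa^2=\sup\{\|T\,\mathbb G(S)\,T\|_\alpha:\ S\text{ a path with values in }\mathcal S\}.
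$$
Constant paths give $\kappa^2\ge\widetilde Q_1^{\,\theta}=2^{-(1-\theta)\Lambda}$, so $\kappa\ge e^{-L}$.

**Proposition 4.1.** *We have $\kappa\le1$, and $\widetilde Q_m\ge c\,\kappa^{2\alpha m}/(L\sqrt m)$ for every $m\ge1$.*

*Proof.* Let $S$ be a path in $\mathcal S$ with factor $G$, and let $\tau$ be a state. Put
$$
u(z)=G(z)\,T\,\tau^{(1-z)/2},\qquad\phi(s)=\|u(\theta+is)\|_2^2=\operatorname{tr}\big[\tau^{1-\theta}T\,\mathbb G(S(\cdot+s))\,T\big].
$$
Our normalization gives $\|u\|_2\le1$ on both boundary lines, and hence on $\mathbb S$. By duality of the Schatten norms, the supremum of $\phi(0)$ over $S$ and $\tau$ is $\kappa^2$. Thus $\kappa\le1$. Fix $S$ and $\tau$ with $\phi(0)\ge(1-\frac1{4m})\kappa^2$.

Translates of $S$ are again paths in $\mathcal S$, so $\phi(s)\le\kappa^2$ for all $s$. The three-lines theorem, applied on each side of the line $\operatorname{Re}z=\theta$, gives
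$$
\|u(z)\|_2\le\kappa\,e^{L|\operatorname{Re}z-\theta|/\theta_*}.
$$
With $r=\theta_*/(2L)$, Cauchy's estimate yields $\|u''(\theta+is)\|_2\le4\kappa/r^2$, and therefore $\phi''\ge-8\kappa^2/r^2$. For $|s|\le\delta:=r/(4\sqrt m)$ it follows that $\frac12(\phi(s)+\phi(-s))\ge(1-\frac1{2m})\kappa^2$. By convexity of $x\mapsto x^m$,
$$
\frac1{2\delta}\int_{-\delta}^\delta\phi(s)^m\,ds\ge\frac12\kappa^{2m}.
$$

Now apply Lemma 2.2 to the path $S^{\otimes m}$ with $\eta\equiv1$. Its average $\bar S$ belongs to $\mathcal S_m$. By Proposition 2.1(ii), Hölder's inequality and (4), the left side above is at most
$$
e^4\delta^{-\theta}\operatorname{tr}\big[(\tau^{\otimes m})^{1-\theta}T_m\bar S^\theta T_m\big]\le e^4\delta^{-\theta}\,\widetilde Q_m^{\,\theta}.
$$
Raising to the power $\alpha$ finishes the proof. ∎

To bound $Q_m^\#$ we need a dual description of $\kappa$.

**Lemma 4.2.** *For every $\kappa'>\kappa$ there is a bounded analytic $F$ on $\mathbb S$ with $F(\theta)=T$ and $\|F(j+it)\|_{(j)}\le\kappa'$ almost everywhere, for $j=0,1$.*

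*Proof.* For $F\in H^2$ with $F(\theta)=T$ and measurable $S:\mathbb R\to\mathcal S$, put
$$
\mathcal E(F,S)=\int\|F(it)\|^2P_0(t)\,dt+\int\operatorname{tr}\big[F(1+it)S(t)F(1+it)^*\big]P_1(t)\,dt .
$$
Fix $S$ and $\varepsilon>0$, and let $S'=(S+\varepsilon S_0)/(1+\varepsilon)$. Let $G$ be a factor of the path $t\mapsto S'(-t)$, and put $H(z)=G(\bar z)^*$. Then $H$ is analytic, $H(it)$ is unitary, and $H(1+it)H(1+it)^*=S'(t)$. Also $k:=\|TH(\theta)\|_{2\alpha}\le\kappa$ by the definition of $\kappa$.

Write $TH(\theta)=k\tau^{\theta/2}U$ with $\tau$ a state and $U$ unitary. The function $F(z)=k\tau^{z/2}UH(z)^{-1}$ satisfies $F(\theta)=T$ and $\mathcal E(F,S')=k^2$. Since $S\le(1+\varepsilon)S'$ and $\varepsilon$ is arbitrary, $\inf_F\mathcal E(F,S)\le\kappa^2$.

The functions $S$ form a weak-* compact convex subset of $L^\infty$. The functional $\mathcal E$ is affine and weak-* continuous in $S$, and convex and continuous in $F$. Sion's minimax theorem [16] therefore gives $\inf_F\max_S\mathcal E\le\kappa^2$. Choosing $S(t)$ from a dense sequence in $\mathcal S$ shows that
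$$
\max_S\mathcal E(F,S)=\sum_{j=0,1}\int\|F(j+it)\|_{(j)}^2P_j(t)\,dt .
$$

Take $F$ for which this is less than $\kappa'^2$. For small $\varepsilon>0$, the boundary function $w(j+it)=\max\{\|F(j+it)\|_{(j)},\varepsilon\}$ still satisfies $\int w^2d\mu\le\kappa'^2$. Let $o$ be a scalar outer function with boundary modulus $w$. Then $1/o$ is bounded and $|o(\theta)|\le\kappa'$. The function $o(\theta)F/o$ lies in $H^2$ and obeys the required boundary bounds, so it is also bounded. ∎

The next proposition is the main step. The operator $T$ may be singular, so the scalar argument of Proposition 4.1 does not give an operator inequality. We replace translations by deformations that fix the point $\theta$.

**Proposition 4.3.** *For every $m\ge1$, $Q_m^\#\le CL\sqrt m\,\kappa^{2\alpha m}$.*

*Proof.* Fix $\kappa'>\kappa$ and divide the function of Lemma 4.2 by $\kappa'$. The resulting $F$ has boundary norms at most one, and $T'=F(\theta)=T/\kappa'$ satisfies $\|T'\|_{(j)}\le e^L$. Put $\delta=\theta_*/(12L\sqrt m)$.

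*Step 1: smoothing.* Let $g$ be the centered Gaussian density of variance $\delta^2$, and let $f_j(t)=(F/b)(j+it)$. Lemma A.1 provides a function $\Psi=T'/b+\Theta$, with $\Theta$ entire and bounded on vertical strips, such that
$$
\|\Psi(j+iw)-(g*f_j)(w)\|_{(j)}\le C/m\qquad\text{for }|\operatorname{Im}w|\le\delta,\ j=0,1.\tag{5}
$$
Define the path
$$
B(t)=|\Psi(1+it)|^2+\frac{I}{m\,h(I)} .
$$
Since $\|f_1(t)\|_{(1)}\le1$, (5) gives $h(B(t))\le1+C/m$ for all $t$.

*Step 2: deformation.* Let
$$
\eta(z)=\frac{(1-\theta)^2-(z-1)^2}{4-(z-1)^2}=\frac{(z-\theta)(2-\theta-z)}{(z+1)(3-z)} .
$$
The second expression shows that $|\eta|\le1$ on the closed strip. Differentiating the first gives $|\eta'(x+it)|\le8\sqrt{1+t^2}/(3+t^2)^2\le1$ there. Moreover $\eta(\theta)=0$, the number $\eta'(\theta)$ is real, and $\eta(1+it)\in[(1-\theta)^2/4,1]$.

For $|s|\le\delta/2$, define
$$
\varphi_s(z)=z+is\eta(z),\qquad F_s(z)=b(z)\Psi(\varphi_s(z)),\qquad B_s(t)=B\big(t+s\eta(1+it)\big).
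$$
We have $|\varphi_s(z)-z|\le\delta/2$ and $|\varphi_s(z)-\theta|\ge|z-\theta|/2$. So the only pole of $\Psi\circ\varphi_s$ in the closed strip is at $\theta$, and $b$ cancels it. Thus $F_s$ is bounded and analytic, with
$$
F_s(\theta)=\frac{T'}{1+is\eta'(\theta)} .
$$
On the right boundary, $|F_s(1+it)|^2\le B_s(t)$, so $F_sB_s^{-1}F_s^*\le I$. Writing $M_s=\mathbb G(B_s)$, Proposition 2.1(iii) gives
$$
T'M_s^{-1}T'\le(1+\delta^2)\Big(\theta I+\int F_s(it)F_s(it)^*P_0(t)\,dt\Big).\tag{6}
$$

*Step 3: the left boundary.* Put $\zeta(t)=\eta(it)$ and $f=g*f_0$, so that $\varphi_s(it)=i(t+s\zeta(t))$. For $|\operatorname{Im}w|\le\delta$ we have $\|f(w)\|\le\int|g(w-t)|\,dt\le2$. Hence, by (5), every unit vector $v$ satisfies
$$
\|v^*F_s(it)\|^2\le\|v^*f(t+s\zeta(t))\|^2+C/m .
$$
Average (6) over $s$ and $-s$, and apply Lemma A.2 to the row vector $v^*f_0$. Since $\delta^2\le1/m$, we obtain
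$$
\tfrac12\,T'\big(M_s^{-1}+M_{-s}^{-1}\big)T'\le(1+C/m)I .
$$
Equivalently, $T'^2$ is at most $1+C/m$ times the harmonic mean of $M_s$ and $M_{-s}$. The harmonic mean is at most the geometric mean [18], so
$$
T'^2\le(1+C/m)\,M_s\#_{1/2}M_{-s}.
$$

*Step 4: tensor powers.* The geometric mean respects tensor products and is at most the arithmetic mean. Therefore
$$
(T'^2)^{\otimes m}\le C\,M_s^{\otimes m}\#_{1/2}M_{-s}^{\otimes m}\le C\big(\mathbb G(B_s^{\otimes m})+\mathbb G(B_{-s}^{\otimes m})\big).
$$
Average over $|s|\le\delta/2$ and apply Lemma 2.2 to the path $B^{\otimes m}$. This gives
$$
T_m^2\le C\kappa'^{2m}\delta^{-\theta}\bar B^\theta,\qquad\bar B=\frac12\int e^{-|t|}B(t)^{\otimes m}dt .
$$
By convexity, $h_m(\bar B)\le(1+C/m)^m$, which is bounded by a constant. Now (4) yields $Q_m^\#\le C\kappa'^{2\alpha m}/\delta$. The constant does not depend on $\kappa'$, so we may let $\kappa'\downarrow\kappa$. ∎

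## 5 Applications

We now combine Sections 3 and 4 to obtain the results announced in the introduction.

### 5.1 Dimension-free convergence of the two hierarchies

**Theorem 5.1.** *For every $\alpha\in(1,\infty)$ there is a constant $C_\alpha$ with the following property. Let $\mathcal N\ne0$ and $\mathcal M$ be completely positive maps between finite-dimensional systems with $J^{\mathcal N}\ll J^{\mathcal M}$. For $m\ge1$, put*
$$
\varepsilon_m=\frac{\log\big(C_\alpha(1+\Lambda)\sqrt m\big)}{(\alpha-1)m}.
$$
*Then*
$$
\frac1mD^\#_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})-\varepsilon_m\ \le\ \widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)\ \le\ \frac1mD^\#_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m}),
$$
$$
0\ \le\ \widetilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)-\frac1m\widetilde D_\alpha(\mathcal N^{\otimes m}\|\mathcal M^{\otimes m})\ \le\ \varepsilon_m .
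$$

*Proof.* Normalize the maps as in Section 4 and put $q=2^{(\alpha-1)\widetilde D_\alpha^{\rm reg}(\mathcal N\|\mathcal M)}$. Propositions 4.1 and 4.3, together with $\Delta_m^\pm\ge0$, give
$$
\frac{c}{L\sqrt m}\,\kappa^{2\alpha m}\le\widetilde Q_m\le q^m\le Q^\#_m\le CL\sqrt m\,\kappa^{2\alpha m}.
$$
Taking $m$-th roots and letting $m\to\infty$ shows that $q=\kappa^{2\alpha}$. Substitute this and take logarithms. ∎

Accuracy $\varepsilon\le1$ is therefore reached at a level $m=O_\alpha\big(\varepsilon^{-1}\log\frac{2+\Lambda}{\varepsilon}\big)$, whereas (1) needs $m$ at least of order $d^2/\varepsilon$.

The theorem also limits the benefit of adaptivity at finite length. By the chain rule [1, Corollary 5.2], the final states of any adaptive protocol with $m$ uses of a channel have sandwiched divergence at most $m\widetilde D^{\rm reg}_\alpha$. This exceeds the best value of a parallel protocol by at most $m\varepsilon_m$.

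### 5.2 Optimality of the rate

**Theorem 5.2.** *Let $\alpha\in(1,\infty)$. In (a) and (b), the $O(1)$ terms depend on $\alpha$ and on the pair, but not on $m$.*

*(a) For all noncommuting states with $\rho\ll\sigma$,*
$$
D^\#_\alpha(\rho^{\otimes m}\|\sigma^{\otimes m})=m\widetilde D_\alpha(\rho\|\sigma)+\frac{\log m}{2(\alpha-1)}+O(1).
$$

*(b) Let $\xi$ and $\Gamma$ be noncommuting real positive definite $2\times2$ matrices with $\operatorname{tr}\xi=1$ and $\Gamma<I$. Let $X=\mathbb C^2$ and $Y=\mathbb C^2\oplus\mathbb C|e\rangle$, and consider the channels*
$$
\mathcal N(W)=W,\qquad\mathcal M(W)=\operatorname{tr}(\Gamma W)\,\xi+\operatorname{tr}((I-\Gamma)W)\,|e\rangle\langle e| .
$$
*Then $\Delta_m^-=\frac{\log m}{2(\alpha-1)}+O(1)$.*

*(c) There are a constant $c_\alpha>0$ and pairs of states with arbitrarily large finite $\Lambda$ such that $\Delta_m^+\ge\frac1{\alpha-1}\log\big(c_\alpha(1+\Lambda)\sqrt m\big)$ for every $m\ge1$.*

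*Proof.* (a) Put the pair in the form (2). Inequality (3), Proposition 3.2, and Theorem 5.1 with $\dim X=1$ give
$$
c'\sqrt m\le\ell_m^{-\alpha}\le Q^\#_\alpha(\rho^{\otimes m}\|\sigma^{\otimes m})\le C'\sqrt m,\tag{7}
$$
with positive constants $c',C'$ that depend on $\alpha$ and the pair. Since $\widetilde Q_\alpha(\rho\|\sigma)=1$, this proves (a).

(b) Write $\Gamma_m=\Gamma^{\otimes m}$ and $\xi_m=\xi^{\otimes m}$. For an input $\omega$, the output of $\mathcal N^{\otimes m}$ is the pure state $\sum_x\omega^{1/2}|x\rangle\otimes|x\rangle$. The output of $\mathcal M^{\otimes m}$ is block diagonal, and the block supporting this vector is $\omega^{1/2}\Gamma_m\omega^{1/2}\otimes\xi_m$. Consequently
$$
\widetilde Q_m^{\,\theta}=\sup_\omega\operatorname{tr}\big[\xi_m^{\theta-1}\,\omega^{1/2}(\omega^{1/2}\Gamma_m\omega^{1/2})^{\theta-1}\omega^{1/2}\big]=\sup_\omega\operatorname{tr}\big[\xi_m^{\theta-1}(\Gamma_m^{-1}\#_\theta\,\omega)\big].
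$$
The second equality is $K^*(KK^*)^{\theta-1}K=(K^*K)^\theta$ with $K=\omega^{1/2}\Gamma_m^{1/2}$.

Put $\sigma=\Gamma^{-1}$. Define a number $y>0$ and a state $\gamma$ by
$$
\sigma^{\frac{1-\theta}2}\xi^{\theta-1}\sigma^{\frac{1-\theta}2}=y\gamma^{1-\theta}.
$$
Then $\gamma$ does not commute with $\sigma$, and $\xi^{\theta-1}=yZ$ with $Z$ as in (2). Thus $\widetilde Q_m=y^{\alpha m}\ell_m^\alpha$. By (7), $\ell_m^\alpha$ lies between two constant multiples of $m^{-1/2}$, which proves (b).

(c) Take $d\ge2$ and $x_k=k$ in Proposition 3.3, and normalize $\rho$ and $\sigma$ to be states. Then $\sigma\ge e^{-2d}I$, so $\Lambda\le3d$. The law $\mathsf p$ is log-concave, being a convolution of uniform laws on integer intervals, and its variance is $m(d^2-1)/12$. A log-concave law on $\mathbb Z$ with variance $V$ has all its probabilities at most $V^{-1/2}$ [15, Theorem 1.1]. Hence (3) gives
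$$
2^{(\alpha-1)\Delta_m^+}\ge c\,d\sqrt m ,
$$
which implies the stated bound. Comparing with Theorem 5.1 shows that $\Lambda\to\infty$ as $d\to\infty$. ∎

### 5.3 Bounds depending only on the dimension

Since $\Lambda$ is unbounded even in fixed dimension, we also improve (1) in its original form. The proof rounds eigenvalues before counting them, as in [17].

**Theorem 5.3.** *Let $\alpha\in(1,\infty)$, let $\mathcal N\ne0$ and $\mathcal M$ be completely positive with $J^{\mathcal N}\ll J^{\mathcal M}$, and put $d=\dim X\dim Y$. For every $m\ge1$,*
$$
\Delta_m^++\Delta_m^-\le\frac\alpha{\alpha-1}(d+1)\log(m+d).
$$
*Conversely, for every $d\ge2$ and $m\ge1$ there are states on $\mathbb C^d$, depending on $m$, with $\Delta_m^+\ge\frac{d-1}{2(\alpha-1)}\log m-O_{\alpha,d}(1)$.*

*Proof.* For $d=1$ both gaps vanish, so assume $d\ge2$. Given a state $\omega$ on $X^{\otimes m}$, put $\omega'=\frac12(\omega+I/(\dim X)^m)$. Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be the output pairs for $\omega$ and $\omega'$.

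With the contraction $V=\omega^{1/2}(2\omega')^{-1/2}$, we have $\rho=2V\rho'V^*$ and $\sigma=2V\sigma'V^*$. The transformer inequality $V(A\#_\theta B)V^*\le(VAV^*)\#_\theta(VBV^*)$ of [18] therefore gives $Q^\#_\alpha(\rho\|\sigma)\le2Q^\#_\alpha(\rho'\|\sigma')$.

Write $J_m=(J^{\mathcal M})^{\otimes m}$. The operator $\sigma'$ has the same eigenvalues as $J_m^{1/2}\omega'J_m^{1/2}$, which lies between $J_m/(2d^m)$ and $J_m$. By Weyl's monotonicity principle, each nonzero eigenvalue of $\sigma'$ lies in $[\lambda/(2d^m),\lambda]$ for some nonzero eigenvalue $\lambda$ of $J_m$. There are at most $(m+d)^{d-1}$ distinct such $\lambda$.

Round the nonzero eigenvalues of $\sigma'$ down to powers of two. The result $\sigma''$ satisfies $\sigma'/2\le\sigma''\le\sigma'$ and has
$$
n\le(m\log d+3)(m+d)^{d-1}\le\tfrac12(m+d)^{d+1}
$$
distinct nonzero eigenvalues. On the support of $\sigma''$, [1, Proposition 3.4] gives $Q^\#_\alpha(\rho'\|\sigma'')\le n^\alpha\widetilde Q_\alpha(\rho'\|\sigma'')$. By monotonicity in the second argument,
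$$
Q_\alpha^\#(\rho\|\sigma)\le2Q^\#_\alpha(\rho'\|\sigma'')\le2n^\alpha\widetilde Q_\alpha(\rho'\|\sigma'')\le(2n)^\alpha\widetilde Q_\alpha(\rho'\|\sigma')\le(m+d)^{\alpha(d+1)}\widetilde Q_m .
$$
Taking the supremum over $\omega$ proves the upper bound.

For the converse, take $x_k=(m+1)^k$ in Proposition 3.3. The sum $x_{k_1}+\dots+x_{k_m}$ then determines how often each index occurs, so $\mathsf p$ is a multinomial law. Stirling's formula gives $\max\mathsf p=O_d(m^{-(d-1)/2})$, and (3) finishes the proof. ∎

## 6 Discussion

For each fixed $\alpha>1$, the largest possible leading error of either hierarchy on a fixed pair of channels with finite divergence is $\frac{\log m}{2(\alpha-1)m}$. For states, the picture is complete up to bounded terms: $\Delta_m^+$ vanishes for commuting pairs [1, Proposition 3.2] and equals $\frac{\log m}{2(\alpha-1)}+O(1)$ for all other pairs with $\rho\ll\sigma$.

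Some questions remain. We do not know which coefficients of $\log m$ between $0$ and $\frac1{2(\alpha-1)}$ occur for individual pairs of channels. We have shown that the dependence on $\Lambda$ is optimal only for the upper hierarchy, and the two coefficients in Theorem 5.3 agree only up to a factor depending on $\alpha$. We have not optimized $C_\alpha$. Our estimates are not uniform as $\alpha\downarrow1$, so they give no statement at $\alpha=1$.

## A Various results

The two lemmas below were used in Proposition 4.3. In both, $g$ is the centered Gaussian density of variance $\delta^2$. For an entire kernel $k$ and a bounded function $f$ on $\mathbb R$, we write $(k*f)(w)=\int k(w-t)f(t)\,dt$ for $w\in\mathbb C$.

The first lemma smooths the boundary values of $F/b$ while keeping its pole.

**Lemma A.1.** *Let $\|\cdot\|_{(0)},\|\cdot\|_{(1)}$ be norms on a finite-dimensional complex vector space, $L\ge1$ and $0<\delta\le\theta_*/(12L)$. Let $F$ be bounded and analytic on $\mathbb S$, with $\|F(j+it)\|_{(j)}\le1$ almost everywhere and $\|F(\theta)\|_{(j)}\le e^L$ for $j=0,1$. Put $f_j(t)=(F/b)(j+it)$. There is an entire function $\Theta$, bounded on vertical strips, such that $\Psi=F(\theta)/b+\Theta$ satisfies*
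$$
\|\Psi(j+iw)-(g*f_j)(w)\|_{(j)}\le CL^2\delta^2\qquad\text{for }|\operatorname{Im}w|\le\delta,\ j=0,1.
$$

*Proof.* Put $a=\theta_*/6$ and $N=2L/a$, so that $\delta\le1/N\le a$. We combine $g$ with the de la Vallée Poussin kernel $v$:
$$
v(w)=\frac{\sin Nw}{\pi w}\cdot\frac{\sin(Nw/2)}{Nw/2},\qquad k=g+v-g*v .
$$
The kernel $k$ is entire and is $O(|w|^{-2})$ on horizontal strips. The function $F_1=(F-F(\theta))/b$ is bounded and analytic on $\mathbb S$. By Cauchy's theorem, the formula
$$
\Theta(x+iw)=\int k(w-t)F_1(x+it)\,dt
$$
defines the same entire function for all $x\in(0,1)$. By dominated convergence it also holds for $x=0,1$. This function is bounded on vertical strips.

The functions $p_j(w)=1/b(j+iw)$ are analytic and bounded by $C$ for $|\operatorname{Im}w|\le3a$. In this region, shifting the contour gives $(k*p_j)(w)=\int k(t)p_j(w-t)\,dt$, and likewise for $g$ and $v$. With $e_j=p_j-v*p_j$, we have
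$$
\Psi(j+iw)-(g*f_j)(w)=\big((v-g*v)*f_j\big)(w)+(e_j-g*e_j)(w)\,F(\theta).\tag{8}
$$

For $|y|\le1/N$, Taylor's formula and scaling give
$$
\int|(v-g*v)(t+iy)|\,dt\le\frac{\delta^2}2\int|v''(t+iy)|\,dt\le CN^2\delta^2 .
$$
So the first term of (8) has norm at most $CL^2\delta^2$.

For the second term, let $|\operatorname{Im}w|\le2a$ and put $\chi(t)=\frac{\sin(Nt/2)}{Nt/2}\,p_j(w-t)$. In the integral $\int\frac{\sin Nt}{\pi t}\chi(t)\,dt$, split the sine into exponentials and move the two contours to $\operatorname{Im}t=\pm a$. The residue at zero is $\chi(0)=p_j(w)$, so
$$
-e_j(w)=\frac1{2\pi i}\int_{\operatorname{Im}t=a}\frac{e^{iNt}\chi(t)}t\,dt-\frac1{2\pi i}\int_{\operatorname{Im}t=-a}\frac{e^{-iNt}\chi(t)}t\,dt .
$$
On these lines $|\chi(t)|\le Ce^{Na/2}/(N|t|)$, so $|e_j(w)|\le Ce^{-Na/2}=Ce^{-L}$. Cauchy's estimate gives $|e_j''|\le Ce^{-L}$ for $|\operatorname{Im}w|\le a$, and Taylor's formula gives $|e_j-g*e_j|\le C\delta^2e^{-L}$ there. The second term of (8) therefore has norm at most $C\delta^2$. ∎

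The second lemma shows that the loss of norm under Gaussian smoothing compensates for a complex displacement of the argument.

**Lemma A.2.** *Let $f_0$ be a measurable function on $\mathbb R$ with values in the unit ball of a Hilbert space, and let $f=g*f_0$. Let $\zeta:\mathbb R\to\mathbb C$ be continuously differentiable with $|\zeta|,|\zeta'|\le1$. For real $s$ with $|s|\le\delta/2$,*
$$
\frac12\sum_\pm\int\|f(t\pm s\zeta(t))\|^2P_0(t)\,dt\le1-\theta+C\delta^2 .
$$

*Proof.* Let $\xi$ be a standard normal variable and let $\mathrm{He}_j$ be the Hermite polynomials, normalized by $\mathbb E\,\mathrm{He}_j(\xi)^2=j!$. Then $\delta^jf^{(j)}(t)=\mathbb E[f_0(t+\delta\xi)\mathrm{He}_j(\xi)]$. Bessel's inequality gives
$$
\|f(t)\|^2+V(t)^2\le1,\qquad V(t)^2:=\sum_{j\ge1}\frac{\delta^{2j}}{j!}\|f^{(j)}(t)\|^2 .
$$

Write the Taylor series as $f(t\pm s\zeta)=f+r\pm o$, where $r$ collects the even orders $j\ge2$ and $o$ collects the odd orders. Then
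$$
\frac12\sum_\pm\|f(t\pm s\zeta)\|^2=\|f\|^2+\|r\|^2+\|o\|^2+2\operatorname{Re}\langle f,r\rangle .
$$
By the Cauchy–Schwarz inequality,
$$
\|r\|^2+\|o\|^2\le\Big(\sum_{j\ge1}\frac{|s|^j}{j!}\|f^{(j)}\|\Big)^2\le(e^{1/4}-1)V^2\le\tfrac13V^2 .
$$

We integrate the cross term by parts. For $j\ge2$ we have $\|f'\|\le V/\delta$ and $\|f^{(j-1)}\|\le\sqrt{(j-1)!}\,\delta^{1-j}V$. Since $|P_0'|\le CP_0$, we also have $|(\zeta^jP_0)'|\le CjP_0$. The boundary terms vanish because $P_0$ decays. Therefore
$$
\frac{|s|^j}{j!}\Big|\int\langle f,f^{(j)}\rangle\zeta^jP_0\,dt\Big|\le\frac{2^{-j}}j\int\big(V^2+Cj\delta V\big)P_0\,dt .
$$
The sum of $2^{-j}/j$ over even $j\ge2$ is at most $\frac16$. Hence
$$
2\operatorname{Re}\int\langle f,r\rangle P_0\,dt\le\int\big(\tfrac13V^2+C\delta V\big)P_0\,dt .
$$
Altogether, the left side of the lemma is at most $\int(1-\frac13V^2+C\delta V)P_0\,dt$. Maximizing the integrand over $V$ gives the claim. ∎
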